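# A SHORT CONVERGENCE PROOF FOR NEWTON'S METHOD ON THE FERMAT-WEBER LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Görner and Kanzow proved that, if no anchor point solves the Fermat-Weber problem, then Newton's method with the Armijo rule and a specially chosen starting point converges to the unique solution at a locally quadratic rate. This note gives a short, self-contained proof of their theorem. The arithmetic-geometric mean inequality shows that the line search never rejects a short step. Since the steps tend to zero, backtracking occurs only finitely often, and one estimate then yields both the convergence and its rate.

**Key Words:** Fermat-Weber location problem, Newton method, Armijo rule, global convergence, local quadratic convergence

## 1 Introduction

Given distinct anchor points $a_1,\dots,a_m\in\mathbb{R}^n$ and weights $\omega_1,\dots,\omega_m>0$, the *Fermat-Weber problem* is

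$$\min_x\; f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|. \tag{1}$$

Its history and the classical Weiszfeld iteration are surveyed in [2]. The function $f$ is smooth except at the anchor points, and a descent method never meets these points if it starts below all the values $f(a_i)$. Görner and Kanzow [5, Theorem 3.5] showed that, when no anchor point is optimal, Newton's method with such a start and the Armijo rule converges to the solution, and that the local rate is quadratic.

Once the Hessian is known to be positive definite on the level set, their proof has four stages. A case distinction shows that the Armijo rule is efficient. An angle condition and a general theorem on descent methods give convergence. A second look at the line search shows that full steps are eventually accepted. Finally, the local theory of Newton's method supplies the rate.

The most direct alternative we know is the two-phase analysis of Boyd and Vandenberghe [3, Section 9.5.3]; see Polyak [10] for a variant and Goldstein [4] for an early method that eventually takes pure Newton steps. This analysis also examines the line search twice. In the first phase, an upper bound on the Hessian gives a lower bound on the stepsize. In the second, the Lipschitz condition on the Hessian is integrated twice to show that full steps are accepted when the gradient is below a threshold. An induction then keeps the iterates in the second phase.

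Here we examine the line search only once, and by algebra alone: *every trial step shorter than a fixed length is accepted*. This shows that backtracking stops before anything is known about the convergence of the iterates. A separate global convergence argument is then unnecessary. We use no lower bound on the stepsizes, no upper bound on the Hessian, no angle condition, and no region of attraction. The proof assumes only elementary calculus. It also covers two facts that [5] quotes or states without proof, namely the descent property of the starting point and the exclusion of collinear anchor points.

Several ingredients are known. The starting point and its analysis come from [2, 11], and the Cauchy-Schwarz argument for the Hessian from [5]. The estimate of the gradient after a full step is standard [3], as is measuring descent by the squared length of the step, see, e.g., [7]. Bounding a function in terms of its Hessian at the current point is the idea behind self-concordant analysis [1, 8], and the acceptance of short steps has a counterpart in trust-region methods [9, Chapter 4]. Our contribution is the elementary Lemma 3.2 and its use to remove the global part of the analysis.

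Section 2 treats the starting point and its level set. Section 3 contains the algorithm and the convergence proof, and Section 4 notes some by-products.

Notation: $\|\cdot\|$ is the Euclidean norm. If $x$ is not an anchor point, we write $r_i:=\|x-a_i\|$ and $u_i:=(x-a_i)/r_i$.

## 2 Preliminaries

The function $f$ is convex, continuous, and coercive. Away from the anchor points it is infinitely differentiable, with

$$\nabla f(x)=\sum_{i=1}^m\omega_iu_i,\qquad h^T\nabla^2f(x)h=\sum_{i=1}^m\omega_i\,\frac{\|h\|^2-(u_i^Th)^2}{r_i}. \tag{2}$$

Both the initialization and the line search will be handled by the inequality

$$\|v\|\le c+\frac{\|v\|^2-c^2}{2c}\qquad\forall v\in\mathbb{R}^n,\ c>0, \tag{3}$$

which is a rearrangement of $(\|v\|-c)^2\ge0$.

Choose an index $p$ with $f(a_p)=\min_i f(a_i)$, and put

$$R_p:=\sum_{i\ne p}\omega_i\frac{a_p-a_i}{\|a_p-a_i\|},\qquad L_p:=\sum_{i\neq p}\frac{\omega_i}{\|a_p-a_i\|}.$$

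The algorithm will stop at once if $\|R_p\|\le\omega_p$, which is the classical optimality test for $a_p$, cf. [2]. For the rest of this section, we therefore assume that $\|R_p\|>\omega_p$ and define

$$\tau:=\frac{\|R_p\|-\omega_p}{L_p}>0,\qquad d_p:=-\frac{R_p}{\|R_p\|},\qquad x^0:=a_p+\tau d_p. \tag{4}$$

The level set $\mathcal{L}:=\{x\mid f(x)\le f(x^0)\}$ is compact and convex. In particular, it contains a solution $x^*$ of (1).

**Proposition 2.1.** *If $\|R_p\|>\omega_p$, then:*

*(a) $f(x^0)<f(a_p)$, so $\mathcal{L}$ contains no anchor point.*

*(b) $\nabla^2f(x)$ is positive definite at every $x\in\mathcal{L}$.*

*Proof.* (a) For $i\ne p$, inequality (3) with $v=x^0-a_i$ and $c=\|a_p-a_i\|$ reads

$$\|x^0-a_i\|\le\|a_p-a_i\|+\frac{2\tau d_p^T(a_p-a_i)+\tau^2}{2\|a_p-a_i\|}.$$

Summing with the weights $\omega_i$ and adding $\omega_p\|x^0-a_p\|=\omega_p\tau$ gives

$$f(x^0)\le f(a_p)-\tau\big(\|R_p\|-\omega_p\big)+\tfrac12L_p\tau^2=f(a_p)-\tfrac12L_p\tau^2 .$$

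(b) Suppose that $h^T\nabla^2f(x)h\le0$ for some $h\ne0$. By (2) and the Cauchy-Schwarz inequality, every $u_i$ is parallel to $h$, so $a_i=x+\lambda_ih$ for certain $\lambda_i\in\mathbb{R}$. The coercive, piecewise linear function $\lambda\mapsto f(x+\lambda h)=\|h\|\sum_i\omega_i|\lambda-\lambda_i|$ attains its minimum at a breakpoint $\lambda_j$. Hence $f(a_j)\le f(x)<f(a_p)$, contrary to the choice of $p$. □

Compactness now provides the constants we need.

**Corollary 2.2.** *If $\|R_p\|>\omega_p$, there are $\delta,\alpha,M>0$ such that, for all $x,y\in\mathcal{L}$ and $h\in\mathbb{R}^n$,*

$$\min_i\|x-a_i\|\ge\delta,\qquad h^T\nabla^2f(x)h\ge\alpha\|h\|^2, \tag{5}$$

$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le M\|y-x\|^2, \tag{6}$$

$$\alpha\|x-x^*\|\le\|\nabla f(x)\|. \tag{7}$$

*Moreover, $x^*$ is the only solution of* (1).

*Proof.* Proposition 2.1 and compactness give (5). Inequality (6) is Taylor's theorem, since the third derivatives of $f$ are bounded on the compact convex set $\mathcal{L}$. As $\nabla f(x^*)=0$, the mean value theorem and (5) give $(x-x^*)^T\nabla f(x)\ge\alpha\|x-x^*\|^2$, which implies (7). Any solution lies in $\mathcal{L}$ and has zero gradient, so it equals $x^*$ by (7). □

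## 3 Algorithm and Convergence

The following method is [5, Algorithm 3.1], with the same range of parameters.

**Algorithm 3.1.** *(Newton Method of Görner and Kanzow)*

(S.0) Fix $\varepsilon\ge0$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$. If $\|R_p\|\le\omega_p$, stop and return $a_p$. Otherwise take $x^0$ from (4) and set $k:=0$.

(S.1) Stop if $\|\nabla f(x^k)\|\le\varepsilon$.

(S.2) Let $d^k:=-\nabla^2f(x^k)^{-1}\nabla f(x^k)$.

(S.3) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $f(x^k+td^k)\le f(x^k)+\sigma t\nabla f(x^k)^Td^k$.

(S.4) Put $s^k:=t_kd^k$ and $x^{k+1}:=x^k+s^k$, increase $k$ by one, and return to (S.1).

From now on, suppose that the method does not stop in (S.0). By a *trial step* at $x\in\mathcal{L}$ we mean a vector $h=-t\nabla^2f(x)^{-1}\nabla f(x)$ with $0<t\le1$. Every trial step satisfies

$$-\nabla f(x)^Th=\frac1t\,h^T\nabla^2f(x)h\ge h^T\nabla^2f(x)h. \tag{8}$$

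The next lemma is all that we need to know about the line search. It applies (3) to $v=x+h-a_i$. The usual choice $c=r_i$ leads to the majorant behind Weiszfeld's method [2]. We take for $c$ the linearization of $\|v\|$ instead, which makes the terms of the Hessian appear.

**Lemma 3.2.** *Let $\eta:=\frac{1-2\sigma}{2-2\sigma}\,\delta>0$. Every trial step $h$ at $x\in\mathcal{L}$ with $\|h\|\le\eta$ satisfies the Armijo condition*

$$f(x+h)\le f(x)+\sigma\nabla f(x)^Th.$$

*Proof.* Put $c_i:=r_i+u_i^Th$. Since $r_i\ge\delta$ and $x-a_i=r_iu_i$, we have

$$c_i\ge r_i-\eta\ge\frac{r_i}{2(1-\sigma)}>0,\qquad \|x+h-a_i\|^2-c_i^2=\|h\|^2-(u_i^Th)^2\ge0 .$$

Thus (3) gives

$$\|x+h-a_i\|\le r_i+u_i^Th+(1-\sigma)\,\frac{\|h\|^2-(u_i^Th)^2}{r_i}.$$

Summing with the weights $\omega_i$ and using first (2) and then (8), we obtain

$$f(x+h)\le f(x)+\nabla f(x)^Th+(1-\sigma)\,h^T\nabla^2f(x)h\le f(x)+\sigma\nabla f(x)^Th .\qquad\square$$

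We can now prove [5, Theorem 3.5]. As there, the convergence statement concerns runs that do not stop in (S.1). If such a stop occurs, then $\|x^k-x^*\|\le\varepsilon/\alpha$ by (7).

**Theorem 3.3.** *Suppose that Algorithm 3.1 does not stop in (S.0). Then it is well-defined, and* (1) *has a unique solution $x^*$. Unless the method stops in (S.1), we have $x^k\to x^*$ and, for all sufficiently large $k$,*

$$t_k=1\qquad\text{and}\qquad\|x^{k+1}-x^*\|\le\frac{4M}{\alpha}\,\|x^k-x^*\|^2 .$$

*Proof.* Uniqueness was shown in Corollary 2.2. If $x^k\in\mathcal{L}$, then $d^k$ exists by Proposition 2.1, and $t_k$ exists by Lemma 3.2. The Armijo condition, (8), and (5) give

$$\sigma\alpha\|s^k\|^2\le f(x^k)-f(x^{k+1}), \tag{9}$$

so $x^{k+1}\in\mathcal{L}$. Hence the method is well-defined. Since $f\ge0$, summing (9) shows that $s^k\to0$.

If $t_k<1$, then the trial step $s^k/\rho$ was rejected, so $\|s^k\|>\rho\eta$ by Lemma 3.2. Therefore $t_k=1$ for all large $k$.

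Whenever $t_k=1$, we have $\nabla f(x^k)+\nabla^2f(x^k)s^k=0$, and (7) and (6) yield

$$\|x^{k+1}-x^*\|\le\frac1\alpha\|\nabla f(x^{k+1})\|\le\frac M\alpha\|s^k\|^2 . \tag{10}$$

This proves $x^k\to x^*$. For large $k$, the right-hand side of (10) is at most $\frac12\|s^k\|$, so the triangle inequality gives $\|s^k\|\le\|x^k-x^*\|+\frac12\|s^k\|$. Thus $\|s^k\|\le2\|x^k-x^*\|$, and inserting this into (10) gives the stated rate. □

## 4 Final Remarks

The proof also tells us when, and how often, backtracking can occur. Lemma 3.2 uses $\delta$ only as a lower bound for the distances $r_i$ at the current point. Hence the full step is accepted whenever

$$\|d^k\|\le\frac{1-2\sigma}{2-2\sigma}\,\min_i\|x^k-a_i\|,$$

a test that involves no unknown constant. Moreover, by (9), at most $\big(f(x^0)-f(x^*)\big)/(\sigma\alpha\rho^2\eta^2)$ iterations have $t_k<1$.

The experiments in [5] use the nonmonotone Armijo rule of [6], whose theory is invoked there to extend the theorem. This extension also follows from our argument. Fix an integer $N\ge0$, and replace $f(x^k)$ in (S.3) by a number $W_k$ with

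$$f(x^k)\le W_k\le\max\{f(x^j)\mid \max\{0,k-N\}\le j\le k\}.$$

Short steps are still accepted, the iterates stay in $\mathcal{L}$, and (9) becomes $\sigma\alpha\|s^k\|^2\le W_k-f(x^{k+1})$. Let $W:=\limsup_k f(x^k)=\limsup_k W_k$. Along a subsequence with $f(x^{k+1})\to W$, we obtain $s^k\to0$, hence eventually $t_k=1$, and then $x^{k+1}\to x^*$ by (10). Thus $W=f(x^*)$. It follows that $\sigma\alpha\|s^k\|^2\le W_k-f(x^*)\to0$ for the whole sequence, and the last two paragraphs of the proof of Theorem 3.3 apply unchanged.
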